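# Three Measurements per Jump: Dimension-Free Linear and 1-Bit Compressed Sensing of Step Signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the recovery of a fixed signal in $\mathbb R^n$ with at most $s$ jumps and at most $r$ nonzero constant pieces, where $s/2\le r\le s+1$. A parameter $K\ge 2s+1$ bounds how unevenly the jumps are spaced. For fixed $s,r,K$, we prove that $m$ Gaussian measurements permit noise-robust recovery, uniformly in $n$, if and only if $m\ge 2s+r$. When no piece vanishes, the threshold is $3s+1$. We also give a polynomial-time decoder that uses $O(K)$ measurements for every $n$. This is $O(s)$ for pieces of comparable length. On such signals, every convex regularizer chosen independently of the sensing matrix needs order $s\log(n/s)$ measurements for exact recovery. From noiseless signs, we recover the direction in polynomial time with error $O(K/m)$. With adaptive dithers and unrestricted computation, the best error uniformly in $n$ is $2^{-(1+o(1))m/(2s+r)}$.

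**INDEX TERMS** 1-bit compressed sensing, total variation, sample complexity, convex regularization, adaptivity.

## I. INTRODUCTION

Many signals vanish on long stretches and are piecewise constant elsewhere. Compressed sensing seeks to recover such a signal $x\in\mathbb R^n$ from
$$y=Ax+e,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ is a standard Gaussian matrix and $e$ is noise. In 1-bit compressed sensing [2], the data are
$$y=\operatorname{sign}(Ax+\tau),\tag{2}$$
where the dither $\tau$ may be zero or may be chosen adaptively.

Hou and Liu [1] treat (2) with the L1-TV penalty $\lambda_1\|x\|_1+\lambda_2\|Dx\|_1$, where $D$ takes consecutive differences. For effective sparsity $s_1$ and effective gradient sparsity $s_2$, they obtain the direction error $O(((s_1+s_2)\log n/m)^{1/4})$. They also give an adaptive scheme with exponential decay. Their work raises the question of how many measurements the two structures together actually require.

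For (1), total variation (TV) minimization needs about $\sqrt{sn}$ measurements, up to a logarithm, for the worst signal with $s$ jumps [3]. For a fixed signal with well-separated jumps, $O(s\log^2 n)$ suffice [4]. Greedy methods use $O(s\log(n/s))$ [5], [6]. For (2), iterative methods attain the error $s/m$ up to logarithms, uniformly over the signals [7], [8]. Adaptive dithers give the error $\exp(-cm/(s\log(n/s)))$ for sparse vectors [9].

All these bounds deteriorate when one step function is sampled more and more finely. Counts without a logarithm are known in other settings. One measurement per jump suffices asymptotically for noiseless Markov sources [10], and about two suffice with specially designed kernels [11].

In this paper we find the exact count for noisy Gaussian measurements. Moving a jump by $\delta$ changes a function by order $\sqrt\delta$ in $L^2$, as is familiar from image manifolds [12]. We show that a jump position therefore costs two measurements, while a nonzero height costs one. Our results concern exactly piecewise constant signals with irregularity at most $K$, fixed before $A$ is drawn. This model is narrower than that of [1]. The contributions are as follows.

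- Robust recovery, uniformly in $n$, is possible exactly when $m\ge2s+r$.
- Every convex regularizer that is independent of $A$ needs order $s\log(n/s)$ measurements for exact recovery, even with nearly equispaced jumps. This covers L1-TV with any weights, and the transformed penalties proposed as future work in [1].
- A polynomial-time decoder needs only $O(K)$ measurements. Here $K=O(s)$ for well-separated jumps, and also on average for random jumps.
- From noiseless signs, the direction error $O(K/m)$ is attainable in polynomial time. With adaptive dithers, halving the error uniformly in $n$ costs asymptotically $2s+r$ bits.

Several ideas come from earlier work. The case $m>2s+r$ parallels embedding theorems based on the Assouad dimension [13]. The converse uses the energy method [14], and the critical case adapts Talagrand's covering argument [15], [16]. The convex lower bound is related to convex hulls of random walks [17]; constant-factor barriers for convex penalties appear in [18]. Penalties that depend on piece lengths are used in change-point analysis [19].

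Section II sets up the model and four lemmas. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. NOTATIONS AND PRELIMINARY

### A. NOTATIONS

We write $\|\cdot\|$ for the Euclidean norm, $B(z,\rho)$ for a closed ball, and $\mathbb B^n=B(0,1)$. The rows of $A$ are $a_i$, and $g$ is a standard Gaussian vector. The width of a set is $w(\mathbb U)=\mathbb E\sup_{h\in\mathbb U}|\langle g,h\rangle|$. The constants $c,C,C_0,C_1,C_2$ are positive and absolute, and $C_s$ depends only on $s$. The values of $c,C,C_s$ may change between lines.

Throughout, $s,r,K$ are integers with
$$s\ge1,\qquad s/2\le r\le s+1,\qquad K\ge2s+1,\qquad Q:=2s+r\le 2K.$$
A signal with exactly $s$ jumps always has at least $s/2$ nonzero pieces.

### B. PRELIMINARIES

Partition $\{1,\dots,n\}$ into consecutive intervals $I_0,\dots,I_p$, and put $k_j=\lfloor\log_2|I_j|\rfloor$. The *irregularity* of the partition is
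$$\kappa=p+1+\sum_{j=1}^p|k_j-k_{j-1}|.\tag{3}$$
Let $\mathbb K_n$ consist of the vectors that are constant on the pieces of some partition with $p\le s$ and $\kappa\le K$, and nonzero on at most $r$ of those pieces. This set is a finite union of subspaces. Let $\mathcal P(v)$ be a point of $\mathbb K_n$ nearest to $v$.

The following bound does not depend on $n$, and its exponent is $Q$.

**Lemma 1:** The map $\mathcal P$ can be computed in $\operatorname{poly}(n)$ arithmetic operations. For $z\in\mathbb R^n$, $\rho>0$ and $0<\varepsilon\le1$, the set $\mathbb K_n\cap B(z,\rho)$ is covered by at most $C_0^K\varepsilon^{-Q}$ balls of radius $\varepsilon\rho$ with centers in $\mathbb K_n$. The centers can be listed in $\operatorname{poly}(n)\,C_0^K\varepsilon^{-Q}$ operations.

Put $\mathbb T_\rho(x)=(\mathbb K_n-x)\cap\rho\mathbb B^n$.

**Lemma 2:** Let $x\in\mathbb K_n$, and let $\Pi$ be a fixed orthogonal projection.

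(i) $w(\mathbb T_\rho(x))\le C\rho\sqrt K$.

(ii) $\mathbb E\sup_{h\in\mathbb T_\rho(x)}\|A\Pi h\|^m\le(C\rho\sqrt{m+K})^m$.

(iii) For $\sigma,u\ge0$, with probability at least $1-e^{-u}$, every $b\in\mathbb R^n$ satisfies
$$\|\mathcal P(x+b+\sigma\Pi g)-x\|\le\max\{4\|b\|,\ C\sigma\sqrt{K+u}\}.$$

All our lower bounds use one distribution $\pi_n$, defined for $n\ge4(s+1)$. Put $\nu=n/(s+1)$, and let $H$ be the largest power of two not exceeding $\nu/4$. Fix a set $\Omega\subset\{0,\dots,s\}$ of size $r$ that contains all odd indices. Make the following choices independently.

- For $1\le j\le s$, let $t_j=\lfloor j\nu\rfloor+u_j$, with $u_j$ uniform on $\{0,\dots,H-1\}$. Set $t_0=0$ and $t_{s+1}=n$.
- Let $b_j$ be uniform on $[1/2,1]$ for $j\in\Omega$, and zero otherwise.

The signal equals $(-1)^jb_j/\sqrt n$ on $\{t_j+1,\dots,t_{j+1}\}$. Each of its jumps has size at least $1/(2\sqrt n)$.

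**Lemma 3:** The distribution $\pi_n$ is supported in $\mathbb K_n\cap\mathbb B^n$. For all $z$ and $\rho>0$,
$$\pi_n(B(z,\rho))\le C_s(\rho^Q+n^{-s}\rho^r).\tag{4}$$

For the critical case we pass to the continuum. Let $\mathcal F$ be the set of step functions on $(0,1]$ with at most $s+1$ pieces, of which at most $r$ are nonzero. Let $W$ be a standard Brownian motion in $\mathbb R^Q$. For a step function $h$, put $X(h)=\int h\,dW$, which is a finite linear combination of increments.

**Lemma 4:** Fix $f\in\mathcal F$. Almost surely, $X(f'-af)\ne0$ for all $f'\in\mathcal F$ and $a\in\mathbb R$ such that $f'\ne af$ in $L^2$.

We use the inequalities of Dudley, Chevet and Bernstein, Gaussian concentration, and two further published facts.

**(F1)** [20, Ch. 9] If $\mathbb U\subset2\mathbb B^n$ and $u\ge0$, then with probability at least $1-2e^{-u^2}$,
$$\sup_{h\in\mathbb U}\big|\|Ah\|-\sqrt m\|h\|\big|\le C(w(\mathbb U)+u).$$

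**(F2)** [21, Thm. 7.1] Let $\mathcal C$ be a closed convex cone with statistical dimension $\delta(\mathcal C)=\mathbb E\|\operatorname{proj}_{\mathcal C}g\|^2\ge2m$. Then $\ker A\cap\mathcal C\ne\{0\}$ with probability at least $1-4e^{-c\delta(\mathcal C)}$.

## III. MAIN RESULTS

We first treat linear measurements, and then direction recovery and full recovery from signs.

### A. THE EXACT NUMBER OF MEASUREMENTS

Fix $s,r,K,m$. We say that *robust recovery is possible* if there are measurable decoders $\Delta_{n,\eta}$ such that, for every $\varepsilon>0$,
$$\lim_{\eta\to0}\ \sup_n\ \sup_{x\in\mathbb K_n\cap\mathbb B^n}\ \sup_{\|e\|\le\eta\sqrt m}\mathbb P\big(\|\Delta_{n,\eta}(A,Ax+e)-x\|>\varepsilon\big)=0.$$
In words, small noise must give small error however finely the signal is sampled. Define
$$\Lambda(x,\eta)=\sup\{\|z-x\|:\ z\in\mathbb K_n,\ \|A(z-x)\|\le\eta\sqrt m\}.$$
Least squares over $\mathbb K_n$ has error at most $\Lambda(x,2\eta)$ whenever $\|e\|\le\eta\sqrt m$.

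**Theorem 5:** Robust recovery is possible if and only if $m\ge Q=2s+r$. More precisely:

(a) If $m>Q$, then for all $n$, $x\in\mathbb K_n$, $\eta>0$ and $T\ge1$,
$$\mathbb P(\Lambda(x,\eta)>T\eta)\le C_1^{K+m}\,T^{Q-m}.$$

(b) If $m=Q$, then for every $\varepsilon>0$,
$$\lim_{\eta\to0}\ \sup_n\sup_{x\in\mathbb K_n\cap\mathbb B^n}\mathbb P(\Lambda(x,\eta)>\varepsilon)=0.$$

(c) Let $r<m<Q$ and $0<\eta\le\varepsilon\le1$. Draw $x\sim\pi_n$ and $e$ uniformly from $\eta\sqrt m\,\mathbb B^m$, independently of each other and of $A$. Every decoder satisfies
$$\mathbb P(\|\hat x-x\|\le\varepsilon)\le C_s\big(\varepsilon^{Q-m}+n^{-s}\eta^{r-m}\big)^{1/3}.$$

**Remark 6:** For $r<m<Q$, noise much larger than $n^{-s/(m-r)}$ prevents accurate recovery. This level is sharp. Indeed, $\mathbb K_n-x$ lies in at most $C_sn^s$ subspaces of dimension at most $r+1$. On each, the least singular value of $A$ is below $\theta\le1$ with probability at most $C_s\theta^{m-r}$ [22]. A union bound gives recovery when $\eta\ll n^{-s/(m-r)}$.

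### B. A BARRIER FOR CONVEX REGULARIZATION

Let $\mathcal R:\mathbb R^n\to(-\infty,\infty]$ be convex and lower semicontinuous, and consider
$$\min_z\ \mathcal R(z)\quad\text{subject to}\quad Az=Ax.\tag{5}$$

**Theorem 7:** Fix $\mathcal R$, and draw $x\sim\pi_n$ and $A$ independently. Let $k$ be an integer with $1\le k\le\log_2H$, and suppose that $m\le sk/400$. With probability at least $1-5e^{-ck}$, problem (5) either has no minimizer or has a minimizer $z$ with
$$\|z-x\|>\frac{2^{-k/2}}{32s\sqrt k}.$$

**Remark 8:** Taking $k=\log_2H$ shows that exact recovery needs order $s\log(n/s)$ measurements when $n/s$ is large. Keeping $k$ fixed gives an error floor that does not vanish as $n\to\infty$, although the data are noiseless.

### C. RECOVERY IN POLYNOMIAL TIME

The first branch below is projected gradient descent, as in [5], [6], on the set $\mathbb K_n$. Its analysis needs $m\gtrsim K+\log L$ for $L$ iterations. When $L$ is too large for this, a direct search takes time polynomial in $L$.

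**Algorithm 1** (input $A,y,L$; start from $z_0=0$)

1. If $m\ge C_2\log(L+2)$, iterate
$$z_{l+1}=\mathcal P\big(z_l+A^T(y-Az_l)/m\big),\qquad 0\le l<L,$$
and return $z_L$.
2. Otherwise put $\Gamma=C_2L^{2/m}$ and $\varepsilon=1/(6\Gamma^2)$. For $0\le l<L$, list the centers given by Lemma 1 for $B(z_l,2^{-l})$ and $\varepsilon$. Let $z_{l+1}$ be a center with least residual $\|y-Az\|$, stopping if the list is empty. Return the iterate with least residual.

**Theorem 9:** Let $C_2$ be sufficiently large and $m\ge CK$. Fix $n$, $x\in\mathbb K_n\cap\mathbb B^n$, $\eta\ge0$ and $L\ge1$. Algorithm 1 uses $\operatorname{poly}(n,m,L)$ arithmetic operations. With probability at least $1-3e^{-cm}$, its output satisfies
$$\|\hat x-x\|\le C(2^{-L}+\eta)\qquad\text{for all }\|e\|\le\eta\sqrt m.$$

**Remark 10:** Suppose that $e=0$ and all jumps have size at least $\mu$. Once the error is below $\mu/4$, thresholding $D\hat x$ at $\mu/2$ locates the jumps, and a linear system gives $x$ exactly. For $x\sim\pi_n$ this takes $L=O(\log n)$. Thus $O(s)$ measurements give exact polynomial-time recovery of the signals used in Theorem 7.

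### D. DIRECTION RECOVERY FROM SIGNS

We use the normalized binary iteration studied in [7], [8], with a fresh batch of rows at each step.

**Algorithm 2** (input $A$, $y=\operatorname{sign}(Ax)$, $u\ge1$)

1. Choose the largest $L\ge0$ for which the rows supply disjoint batches of sizes $q_l=\lceil C2^l(K+u+L-l)\rceil$, $0\le l<L$.
2. Start from any unit vector $z_0\in\mathbb K_n$. Compute
$$v_l=z_l+\frac{\sqrt{\pi/2}}{q_l}\sum_{i\in\text{batch }l}\big(y_i-\operatorname{sign}\langle a_i,z_l\rangle\big)a_i,\qquad z_{l+1}=\frac{\mathcal P(v_l)}{\|\mathcal P(v_l)\|},$$
keeping $z_l$ if $\mathcal P(v_l)=0$. Return $z_L$.

**Theorem 11:** For every $n\ge2$ and every fixed unit vector $x\in\mathbb K_n$, Algorithm 2 runs in polynomial time. With probability at least $1-Ce^{-u}$,
$$\|\hat x-x\|\le C\,\frac{K+u}{m}.$$

### E. FULL RECOVERY WITH ADAPTIVE DITHERS

As in [1], [9], the dither $\tau_i$ may depend on $a_1,\dots,a_i$ and on the earlier signs.

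**Theorem 12:** Fix $s,r,K$. There is an adaptive scheme for (2) such that, for each $x\in\mathbb K_n\cap\mathbb B^n$, with probability $1-o(1)$,
$$\|\hat x-x\|\le2^{-(1-o(1))m/Q}.$$
Both $o(1)$ terms tend to zero as $m\to\infty$, uniformly in $n$ and $x$. Conversely, let $x\sim\pi_n$ and $\varepsilon\ge n^{-1/2}$. Every scheme that observes $m$ bits about $x$ satisfies $\mathbb P(\|\hat x-x\|\le\varepsilon)\le C_s2^m\varepsilon^Q$.

**Remark 13:** For $r\ge2$ and $m\ge r$, a direction error of order $r/m$ is unavoidable even when the partition is known [23]. Hence Theorem 11 is optimal up to a constant when $K=O(s)$. For approximately sparse signals, uniform rates from Gaussian signs are slower [24]. The scheme in Theorem 12 is a generalized binary search [25], and we do not claim that it is efficient.

## IV. EXAMPLES

*Separated jumps.* Suppose that all $s+1$ pieces have length at least $\ell=\theta n/(s+1)$. Then
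$$|k_j-k_{j-1}|\le1+\log_2(|I_j|/\ell)+\log_2(|I_{j-1}|/\ell).$$
Concavity of the logarithm gives $\kappa\le2(s+1)\log_2(2/\theta)$. Theorem 9 therefore uses $O(s\log(2/\theta))$ measurements, compared with $O(\theta^{-1}s\log^2n)$ in [4]. The choice $\ell=1$ covers arbitrary jumps and returns the classical order $s\log(en/s)$.

*Sampled step functions.* If a step function has piece lengths $\ell_0,\dots,\ell_s$, then its samples satisfy
$$\kappa\le3s+1+\sum_j|\log_2(\ell_j/\ell_{j-1})|$$
for all large $n$. So Theorem 5 applies to every fixed step function. For independent uniform jumps, $\ell_j/(\ell_{j-1}+\ell_j)$ is uniform on $[0,1]$, and the bound has mean $5s+1$.

*Pulse trains.* For $N$ rectangular pulses on a zero baseline, $s=2N$ and $r=N$. The threshold is $5N$, against $6N+1$ when only gradient sparsity is used. Element sparsity saves exactly one measurement for each vanishing piece.

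## V. CONCLUSION AND FUTURE WORK

For fixed step signals of bounded irregularity, robust Gaussian sensing needs exactly $2s+r$ measurements, and the same number determines the best adaptive 1-bit decay. The dependence on $n$ is unavoidable for exact recovery by fixed convex regularizers, but a polynomial-time decoder removes it.

We have not shown that polynomial time is possible near $2s+r$, since the constant in Theorem 9 is unspecified. Finding the best constant for random jumps is open. Another question is whether each parameter of an edge curve in an image also costs two measurements.

## APPENDIX

### A. PROOFS OF THE LEMMAS

**Proof of Lemma 1:** On a given piece, the best value is the mean of $v$, or zero if the piece must vanish. Scan from left to right, storing the least squared error for each state. A state records the current endpoint, the last $k_j$, the number of pieces, the number of nonzero pieces, and the irregularity so far. There are polynomially many states and transitions, so this computes $\mathcal P$.

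Now let $x\in\mathbb K_n\cap B(z,\rho)$ have pieces $I_0,\dots,I_p$ and heights $c_j$. We encode it in three steps.

*Step 1: anchors.* Let $J_j$ be the leftmost dyadic interval of length $2^{\max(k_j-1,0)}$ inside $I_j$. It exists, and $|I_j|\le4|J_j|$. We count the possible anchors.

- The number $p$ and the differences $k_j-k_{j-1}$ are described by a word of length at most $K$ in three symbols.
- Some piece has length at least $n/K$. By (3), $k_0$ has at most $3K$ possible values.
- The interval $J_0$ starts at 1. The start of $J_j$ follows that of $J_{j-1}$ by at most $4|J_{j-1}|+|J_j|$. This leaves at most $6\cdot2^{|k_j-k_{j-1}|}$ choices.

Including the set of nonzero pieces, there are at most $C^K$ possibilities.

*Step 2: heights.* For $T\ge1$, at most $(4eT)^d$ points of $\mathbb Z^d$ have $\ell_1$ norm at most $dT$. Let $\bar z_j$ be the mean of $z$ on $J_j$. Then
$$\sum_j|J_j|(c_j-\bar z_j)^2\le\rho^2.$$
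For each nonzero piece, round $c_j-\bar z_j$ toward zero to a multiple of $\varepsilon\rho/\sqrt{r|J_j|}$. The integer multipliers have $\ell_1$ norm at most $r/\varepsilon$, which gives at most $(C/\varepsilon)^r$ choices. Let $x'$ have the rounded heights $c_j'$ and the original pieces. Then $\|x-x'\|\le2\varepsilon\rho$ and $\|x'-z\|\le3\rho$.

*Step 3: positions.* Let $x'(t)$ have heights $c'_j$ and cuts $t_j$, where $\max J_{j-1}\le t_j<\min J_j$. With $d_j=c_j'-c'_{j-1}$,
$$\|x'(t)-x'(t')\|^2=\sum_jd_j^2|t_j-t_j'|.\tag{6}$$
Find $t^0$ minimizing $\|x'(t)-z\|$. This problem separates over $j$. The true cuts $t$ satisfy $\sum_jd_j^2|t_j-t_j^0|\le36\rho^2$. Record the integers
$$\big\lfloor s\,d_j^2(t_j-t_j^0)/(\varepsilon\rho)^2\big\rfloor.$$
Their $\ell_1$ norm is at most $37s/\varepsilon^2$, which gives at most $(C/\varepsilon^2)^s$ choices. By (6), any $t'$ with the same record has $\|x'(t')-x'\|\le\varepsilon\rho$.

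Enumerate all codes, discard inconsistent ones, and form one vector $x'(t')$ for each. One of these vectors is within $3\varepsilon\rho$ of $x$, and its image under $\mathcal P$ is within $6\varepsilon\rho$. Replace $\varepsilon$ by $\varepsilon/6$ and use $Q\le2K$. ∎

**Proof of Lemma 2:** Since $0\in\mathbb T_\rho(x)$, Lemma 1 and Dudley's inequality bound the width by
$$C\rho\int_0^1\sqrt{K\log C_0+Q\log(1/\varepsilon)}\,d\varepsilon\le C\rho\sqrt K.$$
This is (i). Applying $\Pi$ increases neither width nor radius. Chevet's inequality and Gaussian concentration then give (ii).

For (iii), the error $h$ satisfies
$$\|h\|^2\le2\|b\|\|h\|+2\sigma\langle\Pi g,h\rangle.\tag{7}$$
The case $\sigma=0$ is immediate. Otherwise put $\rho_0=C'\sigma\sqrt{K+u}$. Outside an event of probability $\sum_{i\ge1}e^{-u-i}\le e^{-u}$,
$$\sup_{h\in\mathbb T_{2^i\rho_0}(x)}\langle\Pi g,h\rangle\le C2^i\rho_0\sqrt{K+u+i}\qquad\text{for all }i\ge1.$$
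If $C'$ is large and $2^{i-1}\rho_0<\|h\|\le2^i\rho_0$, the last term of (7) is at most $\|h\|^2/2$. So either $\|h\|\le\rho_0$ or $\|h\|\le4\|b\|$. ∎

**Proof of Lemma 3:** All piece lengths lie between $3\nu/4$ and $5\nu/4$. Hence $|k_j-k_{j-1}|\le1$ and $\kappa\le2s+1$. Also $\|x\|\le1$.

For two signals in the support, the $j$th pieces share at least $3\nu/4$ indices. Between $t_j$ and $t'_j$, the signals differ by at least $1/(2\sqrt n)$. Thus
$$\|x-x'\|^2\ge\frac{3\|b-b'\|^2}{4(s+1)}+\frac{\|t-t'\|_1}{4n}.$$
Inside a ball of radius $\rho$, each $b_j$ is therefore confined to an interval of length $C_s\rho$, and each $t_j$ to at most $C\rho^2n+1$ values. Since $H>\nu/8$, the ball has mass at most $C_s\rho^r(\rho^2+1/n)^s$. This gives (4). ∎

**Proof of Lemma 4:** *Step 1: reduction to a volume.* Put $\phi_t=1_{(0,t]}$, $t_0=0$ and $t_{s+1}=1$. Each function $f'-af$ has the form
$$h_{t,c}=c_*f+\sum_{j\in J}c_j(\phi_{t_{j+1}}-\phi_{t_j}),\qquad t\in[0,1]^s,\quad c\in\mathbb R^{r+1},$$
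for some $J\subset\{0,\dots,s\}$ of size $r$. A nonzero function has a nonzero coefficient against some member $\psi$ of the orthonormal Haar basis. By scaling and a countable union, it suffices to fix $J$, $\psi$ and an integer $M$, and to show that almost surely $0\notin X(\mathcal H)$, where
$$\mathcal H=\{h_{t,c}:\ \|c\|_\infty\le M,\ \langle h_{t,c},\psi\rangle=1\}.$$
The process $\tilde X(h)=X(h)-\langle h,\psi\rangle X(\psi)$ is independent of the standard Gaussian vector $X(\psi)$. Moreover, $X(\mathcal H)=X(\psi)+\tilde X(\mathcal H)$. It is therefore enough to prove that the compact set $X(\mathcal H)$ almost surely has volume zero.

*Step 2: one cube.* For a dyadic cube $E\subset[0,1]^s$ of side $\delta$, let $\omega(E)$ be $\delta$ plus the largest oscillation of $W$ on the $s$ sides of $E$. Fix $t^0\in E$. If $h_{t,c}\in\mathcal H$ and $t\in E$, then
$$\|X(h_{t,c})-X(h_{t^0,c})\|\le C_sM\omega(E),\qquad|\langle h_{t^0,c},\psi\rangle-1|\le C_sM\|\psi\|_\infty\delta.$$
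For small $\delta$, the vectors $X(h_{t^0,c})/\langle h_{t^0,c},\psi\rangle$ lie in one affine subspace of dimension at most $r$. The vectors $X(h_{t,c})$ with $\|c\|_\infty\le M$ are uniformly bounded. So the part of $X(\mathcal H)$ coming from $E$ has volume at most
$$Z\,\omega(E)^{Q-r}=Z\,\omega(E)^{2s},\tag{8}$$
where $Z$ is an almost surely finite random variable that does not depend on $E$.

*Step 3: an economical cover.* Fix $\beta>0$, and call $E$ *calm* if $\omega(E)\le\beta\sqrt\delta$. Let $t$ have distinct nondyadic coordinates, and let $E_i(t)$ be the cube of side $2^{-i}$ containing it.

By Brownian scaling, the probability that $E_i(t)$ is calm is bounded below for large $i$. Hence infinitely many of these cubes are calm with positive probability. This event depends only on the germs of the $2s$ independent Brownian motions $W(t_j\pm\cdot)-W(t_j)$. By Blumenthal's zero-one law, it has probability one.

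Fix a large $i_0$ and let $i_1>i_0$. Cover $[0,1]^s$ by the maximal calm cubes of generations $i_0,\dots,i_1$ and the remaining cubes of generation $i_1$. The calm cubes contribute at most $\beta^{2s}$ to $\sum_E\omega(E)^{2s}$. Scaling gives $\mathbb E\,\omega(E)^{4s}\le C_s\delta^{2s}$. By the Cauchy–Schwarz inequality, the remaining cubes contribute in expectation at most
$$C_s\int_{[0,1]^s}\mathbb P\big(\text{no }E_i(t)\text{ with }i_0\le i\le i_1\text{ is calm}\big)^{1/2}\,dt.$$
This tends to zero as $i_1\to\infty$. By (8), the volume of $X(\mathcal H)$ is almost surely at most $Z\beta^{2s}$. Let $\beta\to0$. ∎

### B. PROOFS OF THE THEOREMS

**Proof of Theorem 5:** *(a)* We may assume $T\ge4$, by taking $C_1\ge4$. Let $\rho=2^iT\eta$ with $i\ge1$. By Lemma 1, the shell
$$\{z\in\mathbb K_n:\ \rho/2<\|z-x\|\le\rho\}$$
is covered by at most $C_0^K(\rho/\eta)^Q$ balls $B(z_0,\eta)$ that meet it, with $z_0\in\mathbb K_n$.

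For one such ball, put $v=(z_0-x)/\|z_0-x\|$, and let $\Pi$ project onto $v^\perp$. For $z\in\mathbb K_n\cap B(z_0,\eta)$,
$$A(z-x)=\langle z-x,v\rangle Av+A\Pi(z-z_0),\qquad\langle z-x,v\rangle\ge\rho/2-2\eta\ge\rho/4.$$
If some such $z$ has $\|A(z-x)\|\le\eta\sqrt m$, then
$$\|Av\|\le4(\eta\sqrt m+Z)/\rho,\qquad Z=\sup_{h\in\mathbb T_\eta(z_0)}\|A\Pi h\|.$$
The vector $Av$ is independent of $Z$, and $\mathbb P(\|Av\|\le\theta\sqrt m)\le(C\theta)^m$ for all $\theta>0$. By Lemma 2(ii) and $(1+K/m)^{m/2}\le e^{K/2}$, the event has probability at most $C^{K+m}(\eta/\rho)^m$. Summing over balls and shells gives
$$C^{K+m}\sum_{i\ge1}(2^iT)^{Q-m}\le C^{K+m}T^{Q-m}.$$

*(b)* Identify $x\in\mathbb R^n$ with the function equal to $\sqrt n\,x_j$ on $((j-1)/n,j/n]$. This embeds $\mathbb K_n$ isometrically in $\mathcal F$. Realize the columns of $A$ as $\sqrt n\,(W(j/n)-W((j-1)/n))$. Then $Ax=X(x)$ for every $n$.

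By (3), every piece has length at least $2^{-K}/(2K)$ in $(0,1]$. A bounded sequence in $\bigcup_n\mathbb K_n$ therefore has bounded heights. It has a subsequence with a common pattern of pieces along which heights and cuts converge. This subsequence converges in $L^2$ to a member of $\mathcal F$, and its images under $X$ converge accordingly.

Suppose that (b) fails. Then there are $\eta_i\to0$ and $x_i\in\mathbb K_{n_i}\cap\mathbb B^{n_i}$ for which $\mathbb P(\Lambda(x_i,\eta_i)>\varepsilon)$ is bounded below. Pass to a subsequence on which $x_i$ converges, in the above sense, to a deterministic $f$.

With positive probability, for infinitely many $i$ there is $z_i\in\mathbb K_{n_i}$ with
$$\|z_i-x_i\|>\varepsilon,\qquad\|X(z_i-x_i)\|\le\eta_i\sqrt m.$$
Put $\alpha_i=1/\|z_i-x_i\|$. Both $\alpha_i$ and $\alpha_iz_i$ are bounded. Along a further subsequence, $\alpha_i(z_i-x_i)$ converges to a unit vector $f'-af$ with $f'\in\mathcal F$ and $X(f'-af)=0$. This contradicts Lemma 4.

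*(c)* Condition on any randomness in the decoder. Let $\varphi$ be the density of $e$, and put
$$p(y)=\int\varphi(y-Ax)\,1\{\|x-\hat x(A,y)\|\le\varepsilon\}\,d\pi_n(x).$$
The success probability is $\mathbb E\int p$. Two signals that contribute at the same $y$ are within $2\varepsilon$ of each other. Bounding a convolution by either of its densities gives
$$\mathbb E\,(\varphi*\varphi)(Ah)\le C_s\max(\eta,\|h\|)^{-m}.$$
Consequently,
$$\mathbb E\int p^2\le C_s\iint_{\|x-x'\|\le2\varepsilon}\max(\eta,\|x-x'\|)^{-m}\,d\pi_n(x)\,d\pi_n(x').$$
Split this integral at the radii $\rho=2^i\eta<4\varepsilon$, $i\ge0$, and apply (4). Since $r<m<Q$,
$$\mathbb E\int p^2\le C_s\sum_\rho(\rho^{Q-m}+n^{-s}\rho^{r-m})\le C_s\zeta,\qquad\zeta:=\varepsilon^{Q-m}+n^{-s}\eta^{r-m}.$$
Apply the Cauchy–Schwarz inequality on $\{\|y\|\le M\}$. Outside this ball, use Markov's inequality and $\mathbb E\|y\|^m\le C_s$. The success probability is at most $C_s(M^{m/2}\zeta^{1/2}+M^{-m})$. The choice $M=\zeta^{-1/(3m)}$ proves (c).

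Finally, (a) and (b) show that least squares gives robust recovery for $m\ge Q$. For $m=Q-1>r$, fix a small $\varepsilon$ and let $n\to\infty$ in (c). For every $\eta\le\varepsilon$, the success probability is eventually below $1/2$. Robust recovery is thus impossible. It is also impossible for smaller $m$, since a decoder may ignore rows. ∎

**Proof of Theorem 7:** Put $\varepsilon=2^{-k/2}/(32s\sqrt k)$. Condition on the heights and on the residues of the $u_j$ modulo $H/2^k$. The signal is then $x_\alpha$, where $\alpha$ is uniform on $\{0,\dots,2^k-1\}^s$. Let $z_\alpha$ minimize $\mathcal R$ over $B(x_\alpha,\varepsilon)$, and put $\Phi(\alpha)=\mathcal R(z_\alpha)$.

*Step 1: many moves do not increase $\Phi$.* Fix $j$ and freeze the other coordinates. Regard the values of $\alpha_j$ as the ordered leaves of a binary tree of depth $k$. At each internal node, mark one child that contains a minimizer of $\Phi$ among the leaves of that node.

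Whenever the path to $\alpha_j$ enters an unmarked child, the sibling contains a point $\alpha'$ with $\Phi(\alpha')\le\Phi(\alpha)$. The number $N_j$ of such steps is binomial with parameters $k$ and $1/2$. Put $N=\sum_jN_j\le sk$. Convexity of the exponential gives
$$\mathbb Ee^{-\theta(N/s-k/2)}\le e^{\theta^2k/8}.$$
Hence $N>sk/4$ with probability at least $1-e^{-k/8}$. Condition on such an $\alpha$, and call the resulting points $\alpha^1,\dots,\alpha^N$.

*Step 2: the moves are weakly correlated.* Put $d_a=\|x_{\alpha^a}-x_\alpha\|$ and $v_a=(x_{\alpha^a}-x_\alpha)/d_a$. Since $H>n/(16s)$,
$$d_a\ge\tfrac12\sqrt{H/(2^kn)}\ge4\varepsilon\sqrt{sk}.\tag{9}$$
Each $v_a$ is a signed, normalized indicator of an interval adjacent to a jump. Vectors belonging to different jumps, or to opposite sides of one jump, have disjoint supports.

On one side of one jump, the vectors have the same sign. The relevant siblings have sizes $2^{i_1}<2^{i_2}<\cdots$ and occur in this order away from $\alpha_j$. The displacements $l_a$ therefore satisfy $l_a<2^{i_a+1}$ and $l_{a+1}>2^{i_a}$. For $b>a$ this gives
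$$\langle v_a,v_b\rangle=\sqrt{l_a/l_b}\le\min\{1,\,2^{1-(b-a)/2}\}.$$
So the Gram matrix has nonnegative entries, unit diagonal, and row sums below 10.

Set $\tilde v_a=(z_{\alpha^a}-x_\alpha)/d_a$. By (9), $\|\tilde v_a-v_a\|\le1/(4\sqrt N)$. Thus every $p\in[0,\infty)^N$ satisfies
$$\tfrac34\|p\|\le\Big\|\sum_ap_a\tilde v_a\Big\|\le\tfrac72\|p\|.\tag{10}$$

*Step 3: a feasible mixture.* Let $\mathcal C$ be the cone generated by the $\tilde v_a$. Take $p_a=\langle g,\tilde v_a\rangle_+$ and $h=\sum_ap_a\tilde v_a$. Then $\langle g,h\rangle=\|p\|^2$, so (10) gives $\|\operatorname{proj}_{\mathcal C}g\|\ge\frac27\|p\|$. Since $\mathbb Ep_a^2\ge9/32$,
$$\delta(\mathcal C)\ge N/44\ge sk/176\ge2m.$$
By (F2), outside an event of probability $4e^{-csk}$ there is a nonzero $p\ge0$ with $A\sum_ap_a\tilde v_a=0$. Scale it so that $\sum_ap_a/d_a=1$, and put $z=\sum_a(p_a/d_a)z_{\alpha^a}$.

Then $Az=Ax_\alpha$, and convexity gives $\mathcal R(z)\le\Phi(\alpha)$. By (9) and (10),
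$$\|z-x_\alpha\|\ge\tfrac34\|p\|_1/\sqrt N\ge3\varepsilon.$$
If (5) has a minimizer in $B(x_\alpha,\varepsilon)$, its optimal value is at least $\Phi(\alpha)$. In that case $z$ is also a minimizer. ∎

**Proof of Theorem 9:** *First branch.* Put $|h|_*=\max(\|h\|,2^{-L})$ and
$$\mathbb U=\{h/|h|_*:\ h\in\mathbb K_n-x\}.$$
Split $\mathbb U$ according to whether $\|h\|\le2^{-L}$, $\|h\|>1$, or $\|h\|$ lies in one of the $L$ intervening dyadic ranges. The part with $\|h\|>1$ lies in $\mathbb T_2(0)+[-1,0]x$. By Lemma 2(i), each part has width at most $C\sqrt K$. Gaussian concentration gives
$$w(\mathbb U)\le C\sqrt{K+\log(L+2)}.$$
Apply (F1) to $(\mathbb U+\mathbb U)\cup(\mathbb U-\mathbb U)$ and polarize. With probability at least $1-2e^{-cm}$,
$$|\langle v,(I-A^TA/m)v'\rangle|\le1/8\qquad\text{for all }v,v'\in\mathbb U.$$
In particular, $\|Av\|^2\le9m/8$ on $\mathbb U$.

Let $h_l=z_l-x$. The nearest-point property gives
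$$\|h_{l+1}\|^2\le2\big\langle h_{l+1},\,(I-A^TA/m)h_l+A^Te/m\big\rangle.$$
So either $\|h_{l+1}\|\le2^{-L}$ or $\|h_{l+1}\|\le|h_l|_*/4+3\eta$. By induction, $|h_l|_*\le2^{-l}+4\eta$ for $l\le L$.

*Second branch.* We may assume $m\ge4K\ge2Q$. Each list has length at most $C_0^K(6\Gamma^2)^Q\le C^KL^2$. Since $K\le m<C_2\log(L+2)$, the running time is polynomial.

For $0\le l<L$, put $\rho_l=\varepsilon2^{-l}$ and consider the events
$$\sup_{h\in\mathbb T_{\rho_l}(x)}\|Ah\|\le\Gamma\rho_l\sqrt m,\qquad\Lambda(x,3\Gamma\rho_l)\le3\Gamma^2\rho_l=2^{-l-1}.\tag{11}$$
By Lemma 2(ii), the first fails with probability at most $(C/\Gamma)^m$. By Theorem 5(a), the second fails with probability at most $C_1^{2m}\Gamma^{-m/2}$. For large $C_2$, both bounds are at most $e^{-m}/L$. Assume that all the events (11) hold.

Suppose that $\|z_l-x\|\le2^{-l}$, as is true for $l=0$. Some listed center is within $\rho_l$ of $x$, so
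$$\|y-Az_{l+1}\|\le(\eta+\Gamma\rho_l)\sqrt m.$$
If $\eta>\Gamma\rho_l$, this residual is at most $2\eta\sqrt m$. Otherwise $\|A(z_{l+1}-x)\|\le3\Gamma\rho_l\sqrt m$, and (11) gives $\|z_{l+1}-x\|\le2^{-l-1}$.

Since $4\Gamma\varepsilon\le1$, some iterate has residual at most $(2\eta+2^{-L})\sqrt m$. Therefore
$$\|\hat x-x\|\le\Lambda(x,3\eta+2^{-L}).$$
Theorem 5(a), with $T$ a large absolute constant, bounds this by $C(\eta+2^{-L})$ outside an event of probability $e^{-m}$. ∎

**Proof of Theorem 11:** We prove inductively that $\|z_l-x\|\le\rho:=2^{1-l}$. Condition on the earlier batches, and write $q=q_l$. Let $E$ be a two-dimensional subspace containing $x$ and $z_l$, and let $\Pi$ project onto $E^\perp$.

A row gives different signs for $x$ and $z_l$ with probability $\angle(x,z_l)/\pi\le\rho/2$. The number $N$ of such rows is at most $q\rho$, except with probability $e^{-cq\rho}$.

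We have $\mathbb Ev_l=x$. Let $b$ be the component of $v_l-x$ in $E$. Whether a row disagrees depends only on the direction of its projection onto $E$, which is independent of the length of that projection. Each coordinate in $E$ of a summand therefore has $j$th absolute moment at most $\rho\,C^jj^{j/2}$. Bernstein's inequality gives $\|b\|\le\rho/16$, except with probability $4e^{-cq\rho}$.

Conditionally on the projections of the rows onto $E$, the vector $v_l$ has the law of
$$x+b+\sigma\Pi g,\qquad\sigma=\sqrt{2\pi N}/q\le\sqrt{2\pi\rho/q}.$$
Apply Lemma 2(iii) with $u+L-l$ in place of $u$. Since $q\rho\ge C(K+u+L-l)$, we obtain $\|\mathcal P(v_l)-x\|\le\rho/4$. Normalization at most doubles this error, which completes the induction.

The failure probabilities sum to at most $Ce^{-u}$. For every $L$, the batches use at most $C2^L(K+u)$ rows. Maximality of $L$ gives $2^{1-L}\le C(K+u)/m$. ∎

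**Proof of Theorem 12:** Given its randomness, an $m$-bit scheme has at most $2^m$ outputs. The converse thus follows from (4).

For the upper bound, let $m$ be large. Implicit constants may depend on $s,r,K$. Put
$$\varepsilon=2^{-(m-m^{0.9})/Q},\qquad R=m^2\varepsilon,\qquad\beta=m^{-1/2}.$$
Start with a maximal $\varepsilon$-separated set $S\subset\mathbb K_n\cap\mathbb B^n$. Some $x^*\in S$ is within $\varepsilon$ of $x$. By Lemma 1, $|S|=O(\varepsilon^{-Q})$, and every ball of radius $R$ contains $O(m^{2Q})$ points of $S$. Repeat the following with fresh rows, returning zero if $S$ or the rows are exhausted.

- *Test.* Suppose that some $z\in S$ has $|S\cap B(z,R)|>\beta|S|$. Use $\lceil5\log_2m\rceil$ rows to ask whether $\langle a_i,x-z\rangle\ge mR$. If every answer is no, return $z$. Otherwise delete $S\cap B(z,R)$.
- *Cut.* If there is no such $z$, compare $\langle a_i,x\rangle$ with a median of the values $\langle a_i,z\rangle$, $z\in S$. Delete the points lying on the opposite side by more than $m\varepsilon$.

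Each question has the form (2). We check three things.

First, $x^*$ survives with probability $1-o(1)$. A cut deletes it only if $|\langle a_i,x-x^*\rangle|>m\varepsilon$. A test deletes it only if $\|x-z\|\le2R$ and some row has $\langle a_i,x-z\rangle\ge mR$. The total probability is $O(me^{-m^2/8})$.

Second, an accepted point is accurate. If $\|x-z\|>m^2R$, each answer in its test is yes with probability at least $1/3$. The probability of ever accepting such a point is at most $1/m$.

Third, the procedure finishes in time. A test occurs only when $|S|=O(m^{2Q}/\beta)$, and a rejection removes more than a fraction $\beta$ of $S$. All tests together thus use $O(\sqrt m\log^2m)$ rows.

In a cut, let $\chi$ be the fraction of points whose values are within $m\varepsilon$ of the median. Two independent uniform points of $S$ are within distance $R$ with probability at most $\beta$. Otherwise their values are within $2m\varepsilon$ with probability at most $2m\varepsilon/R$. Hence
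$$\mathbb E\chi^2\le\beta+2/m\le3\beta.$$
The surviving fraction is at most $1/2+\chi$, whose conditional mean is at most $1/2+2m^{-1/4}$. The probability that $\lceil m-m^{0.8}\rceil$ cuts occur and leave $S$ nonempty is therefore
$$O\big(2^{m^{0.8}-m^{0.9}}e^{4m^{3/4}}\big)=o(1).$$

With probability $1-o(1)$, the procedure thus accepts a point before using $m$ rows. Its error is at most $m^2R=m^4\varepsilon=2^{-(1-o(1))m/Q}$. ∎
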